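# How many right-hand sides does the tensor greedy double block extended Kaczmarz method need to choose its blocks?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tensor greedy double block extended Kaczmarz (TGDBEK) method chooses its blocks from the residual, and one choice serves all $K$ lateral slices of the right-hand side. We ask whether these blocks remain good for right-hand sides that took no part in choosing them. Let the lateral slices be independent centered Gaussian samples, stationary along the tubes. Suppose that a run selects $W$ slices in total from an $N_1\times N_2\times N_3$ tensor, and put $N=\max(N_1,N_2)$. We prove a log-determinant inequality for the error operator of the selected blocks, valid for every threshold and every $K\ge1$. It implies that, with high probability and outside $O(1+W\log N/K)$ directions, the mean square error on a new sample is at most $3/2$ times the error per lateral slice of the run. The number of directions involves neither $N_3$ nor the condition number. For every threshold and every $N_3\ge2$, we construct tensors on which the greedy rule attains the inequality up to a factor $O(\log N)$, once $K$ exceeds a logarithmic lower bound. In these examples the Fourier slices are well conditioned but have very different scales. They also show that a constant-factor guarantee in all directions requires $K$ of order $N_2$ in the worst case.

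**Keywords.** Tensor equations, t-product, greedy block Kaczmarz, extended Kaczmarz, multiple right-hand sides, sketching.

## 1 Introduction

This work concerns the least-squares solution of a possibly inconsistent tensor system

$$\mathcal A*\mathcal X=\mathcal B, \tag{1}$$

where $\mathcal A\in\mathbb R^{N_1\times N_2\times N_3}$, $\mathcal B\in\mathbb R^{N_1\times K\times N_3}$, and $*$ is the t-product [1, 2]. The lateral slices of $\mathcal B$ are $K$ right-hand sides for the same operator, for instance frames blurred by the same device.

For matrices, the randomized Kaczmarz method [3], its extended version [4] and its block version [5] choose rows and columns without looking at the right-hand side. Blocks drawn in this way can be stored and used again [6]. Greedy block methods [7, 8] instead select the indices whose residual reaches a fraction $\eta$ of the largest one.

Randomized, extended and greedy methods have all been carried over to the t-product [9, 10, 11]. Mabiala [12] introduced the TGDBEK method, which applies the threshold rule to both lateral and horizontal slices and needs no partition in advance; see also Mabiala and Tondji [13]. Its threshold tests use norms summed over all $K$ right-hand sides and all $N_3$ frequencies. A run therefore produces one list of blocks, which we call its *schedule*. The schedule can be replayed on other right-hand sides, with the same pseudoinverses and no search. The convergence theorems of [12, 13], however, concern only the right-hand sides seen during the run. Has the method found good blocks for $\mathcal A$, or has it only fitted those $K$ right-hand sides?

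We answer this question for Gaussian right-hand sides. Let $T$ be the squared error per lateral slice at the end of the run, and $R$ the mean square error of the replay on a new sample. Let $W$ be the total number of selected slices, counted with repetition. Standard tools give $R=O(T)$ in two cases. One is $K\gtrsim N_2+\log N_3$, by subspace embedding [14]. The other is $K\gtrsim W\log N$, by a union bound over candidates, as in the preconditioner selection of DiPaolo and Gu [15], the closest work we know. Our results describe what happens for smaller $K$.

1. For every $\mathcal A$, $\eta$ and $K\ge1$, with probability at least $1-\delta$, the mean square replay error outside $\lceil3(W\log 9N+\log(1/\delta))/K\rceil$ directions is at most $3T/2$ (Theorem 3.3 and Corollary 3.4). This count does not involve $N_3$, whereas a lateral slice of the solution has $N_2N_3$ entries.

2. Suppose that the blocks are chosen from $K\gtrsim\log N_3$ Gaussian combinations of the lateral slices of an arbitrary fixed tensor. With high probability, the relative squared error of the replay on that tensor is at most a constant times the sum of the normalized observed error and $\Gamma^2W\log N/K^2$ (Theorem 3.5). Here $\Gamma$ is the norm of the error propagator. It is at most $1$ for the auxiliary iterate, and Lemma 3.2 bounds it for the solution iterate.

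3. For every $\eta\in(0,1]$ and $N_3\ge2$, TGDBEK itself can overfit as much as the first result allows, up to a factor $O(\log N)$, if $K$ is at least logarithmically large (Theorem 4.1). The ratio $R/T$ can be exponential in $N_2/K$. These examples use Fourier slices of very different scales.

The upper bounds use the description-length argument of learning theory [16, 17] and a spectral splitting from randomized linear algebra [14]. The lower bound makes the threshold test carry out an accept-or-reject random search, of the kind analyzed in [18].

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Basic notation

Tensors are written in calligraphic letters, $[m]=\{1,\dots,m\}$, and logarithms are natural. The subtensors formed by the horizontal slices in $J$ and by the lateral slices in $U$ are $\mathcal A_{J,:,:}$ and $\mathcal A_{:,U,:}$. We also call these slices rows and columns, and we assume that none of them is zero. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros. A standard Gaussian array has independent $N(0,1)$ entries. All iterations are in exact arithmetic.

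### 2.2 Tensor preliminaries

Let $\operatorname{unfold}(\mathcal A)$ stack the frontal slices of $\mathcal A$ vertically. Let $\operatorname{bcirc}(\mathcal A)$ be the block circulant matrix with this first block column.

**Definition 2.1** ([1, 2]). The t-product is given by $\operatorname{unfold}(\mathcal A*\mathcal X)=\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X)$. The transpose, pseudoinverse, spectral norm and singular values of a tensor are defined through its block circulant matrix.

The Fourier slices of $\mathcal A$ are
$$\widehat A_f=\sum_{l=0}^{N_3-1}e^{-2\pi \mathrm i fl/N_3}\mathcal A_{:,:,l+1},\qquad f\in\mathbb Z/N_3\mathbb Z.$$
The matrix $\operatorname{bcirc}(\mathcal A)$ is unitarily equivalent to $\operatorname{diag}(\widehat A_f)$, and products and pseudoinverses act on each frequency separately. Moreover,
$$\|\operatorname{bcirc}(\mathcal A)\|_F^2=\sum_f\|\widehat A_f\|_F^2=N_3\|\mathcal A\|_F^2 .$$
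We write $\kappa=\max_f\|\widehat A_f\|_2\|\widehat A_f^{\dagger}\|_2$.

For a standard Gaussian tensor $\mathcal G$, put $G_f=N_3^{-1/2}\widehat G_f$. Then $G_{-f}=\overline{G_f}$, and these matrices are otherwise independent. If $f=-f$, then $G_f$ is real standard Gaussian. Otherwise $G_f=(G'+\mathrm iG'')/\sqrt2$, with $G',G''$ independent and real standard Gaussian. We also use

$$\mathbb E\,e^{x\chi_K^2}=(1-2x)^{-K/2},\qquad x<1/2. \tag{2}$$

**Lemma 2.2.** *Let $G$ be an $r\times K$ Gaussian matrix of either type above, with $1\le r\le K/8$. Then $\sigma_r^2(G)\ge K/32$ with probability at least $1-e^{-K/32}$.*

*Proof.* A real standard Gaussian $m\times K$ matrix with $m\le K$ has $\sigma_m\ge\sqrt K-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [19, Theorem II.13]. For $m\le K/4$ and $t=\sqrt K/4$, this gives $\sigma_m^2\ge K/16$. In the complex case, apply this to $G'$ stacked on $G''$, and use
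$$\|u^*G\|^2\ge\tfrac12\|(\operatorname{Re}u)^\top G'+(\operatorname{Im}u)^\top G''\|^2. \qquad\square$$

## 3 The TGDBEK blocks on new right-hand sides

**Algorithm 1** (TGDBEK [12, 13]). Fix $\eta\in(0,1]$, and set $\mathcal X^{(0)}=0$ and $\mathcal Z^{(0)}=\mathcal B$. For $k=0,1,\dots$:

1. Give column $j$ the score $\|\mathcal A_{:,j,:}^\top*\mathcal Z^{(k)}\|_F^2/\|\mathcal A_{:,j,:}\|_F^2$. Let $U_k$ consist of the columns whose score is at least $\eta$ times the maximum.
2. Set $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}-\mathcal A_{:,U_k,:}*\mathcal A_{:,U_k,:}^\dagger*\mathcal Z^{(k)}$.
3. Put $\mathcal R=\mathcal B-\mathcal Z^{(k+1)}-\mathcal A*\mathcal X^{(k)}$, and give row $i$ the score $\|\mathcal R_{i,:,:}\|_F^2/\|\mathcal A_{i,:,:}\|_F^2$. Let $J_k$ consist of the rows whose score is at least $\eta$ times the maximum.
4. Set $\mathcal X^{(k+1)}=\mathcal X^{(k)}+\mathcal A_{J_k,:,:}^\dagger*\mathcal R_{J_k,:,:}$.

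**Definition 3.1.** A *schedule* of length $k\ge1$ is a list $S=(U_0,J_0,\dots,U_{k-1},J_{k-1})$ of nonempty column and row sets. To *replay* $S$ is to run Algorithm 1 with these sets prescribed. The size and the description length of $S$ are

$$W_S=\sum_{j<k}(|U_j|+|J_j|),\qquad H_S=\sum_{j<k}\Big(|U_j|\log\frac{9N_2}{|U_j|}+|J_j|\log\frac{9N_1}{|J_j|}\Big).$$

Thus $H_S\le W_S\log 9N$ and $H_S\le k(N_1+N_2)\log9$. Since $\binom ms\le(em/s)^s$, the sum of $(|U|/9m)^{|U|}$ over nonempty $U\subseteq[m]$ is at most $\sum_{s\ge1}3^{-s}=1/2$. Summing over schedules of all lengths gives

$$\sum_Se^{-H_S}\le\sum_{k\ge1}4^{-k}=\tfrac13. \tag{3}$$

The next lemma is the usual error recursion for extended methods [4].

**Lemma 3.2.** *For each schedule $S$ of length $k$, there are tensors $\mathcal F_S^z$ and $\mathcal F_S^x$, depending only on $\mathcal A$ and $S$, with the following property. For every $\mathcal B$, with $\mathcal X_*=\mathcal A^\dagger*\mathcal B$ and $\mathcal B^\perp=\mathcal B-\mathcal A*\mathcal X_*$, the replay satisfies*
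$$\mathcal Z^{(k)}-\mathcal B^\perp=\mathcal F_S^z*\mathcal A*\mathcal X_*,\qquad \mathcal X_*-\mathcal X^{(k)}=\mathcal F_S^x*\mathcal X_*.$$
*Moreover, $\|\mathcal F^z_S\|_2\le1$ and $\|\mathcal F_S^x\|_2^2\le1+k\kappa^2$.*

*Proof.* Define the orthogonal projectors $\mathcal P_j=\mathcal A_{:,U_j,:}*\mathcal A_{:,U_j,:}^\dagger$ and $\mathcal Q_j=\mathcal A_{J_j,:,:}^\dagger*\mathcal A_{J_j,:,:}$. Since $\mathcal P_j*\mathcal B^\perp=0$, the first identity holds at time $j$ with the contraction $\mathcal F_j^z=(\mathcal I-\mathcal P_{j-1})*\cdots*(\mathcal I-\mathcal P_0)$.

This contraction preserves the range of $\mathcal A$. Hence $\mathcal B-\mathcal Z^{(j)}=\mathcal A*(\mathcal I-\mathcal Y_j)*\mathcal X_*$, where $\mathcal Y_j=\mathcal A^\dagger*\mathcal F_j^z*\mathcal A$. Working frequency by frequency gives $\|\mathcal Y_j\|_2\le\kappa$. Step 4 now yields the second identity, with
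$$\mathcal F_0^x=\mathcal I,\qquad \mathcal F^x_{j+1}=(\mathcal I-\mathcal Q_j)*\mathcal F_j^x+\mathcal Q_j*\mathcal Y_{j+1}.$$
The two terms have orthogonal ranges, so $\|\mathcal F_{j+1}^x\|_2^2\le\|\mathcal F_j^x\|_2^2+\kappa^2$. $\square$

We now specify the data. Fix $\mathcal M\in\mathbb R^{N_1\times N_0\times N_3}$ and run the algorithm on

$$\mathcal B=\mathcal M*\mathcal G,\qquad \mathcal G\in\mathbb R^{N_0\times K\times N_3}\text{ standard Gaussian}. \tag{4}$$

This covers all independent, identically distributed, centered Gaussian lateral slices whose law is invariant under cyclic shifts of the tubes. For example, $\mathcal M=[\mathcal A,\ a\mathcal I]$ gives a Gaussian solution observed with white noise of level $a$.

Everything below applies to either of the two errors. For the error in $\mathcal X$, take $(\mathcal F_S,\mathcal D)=(\mathcal F_S^x,\ \mathcal A^\dagger*\mathcal M)$. For the error in $\mathcal Z$, take $(\mathcal F_S,\mathcal D)=(\mathcal F_S^z,\ \mathcal A*\mathcal A^\dagger*\mathcal M)$. Define

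$$\mathcal E_S=\mathcal F_S*\mathcal D,\qquad T_S=\frac{\|\mathcal E_S*\mathcal G\|_F^2}{K},\qquad R_S=\sum_i\sigma_i^2(\mathcal E_S),\qquad R_0=\sum_i\sigma_i^2(\mathcal D).$$

Then $T_S$ is the squared error per lateral slice on $\mathcal B$, and $R_S$ is the mean square error of the replay on a new independent lateral slice. The ratio $R_S/R_0=\|\mathcal E_S\|_F^2/\|\mathcal D\|_F^2$ is also the relative squared error of the replay on $\mathcal M$ itself. For $\delta\in(0,1)$, put
$$\Delta_S=\frac{2\,(H_S+\log(1/\delta))}{K}.$$

**Theorem 3.3.** *Assume (4). With probability at least $1-\delta$, every schedule $S$ satisfies*

$$\sum_i\log\Big(1+\frac{\sigma_i^2(\mathcal E_S)}{\tau}\Big)\le\frac{T_S}{\tau}+\Delta_S\qquad\text{for all }\tau>0. \tag{5}$$

*In particular, (5) holds for the schedule chosen by TGDBEK on $\mathcal B$, for every $\eta$ and every stopping time.*

*Proof.* Fix $S$, and call the left side $\Phi(\tau)$. The matrix $\operatorname{unfold}(\mathcal G)$ is standard Gaussian with $K$ columns. By rotational invariance, $KT_S$ has the law of $\sum_i\sigma_i^2\chi_i$, where the $\chi_i$ are independent $\chi^2_K$ variables. By (2),
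$$\mathbb E\,e^{-KT_S/(2\tau)}=e^{-K\Phi(\tau)/2}.$$
Markov's inequality gives
$$\mathbb P\big\{T_S<\tau(\Phi(\tau)-\Delta_S)\big\}\le e^{-K\Delta_S/2}=\delta e^{-H_S}.$$
As $\tau$ varies, these events are nested, because each has the form $\{T_S<t\}$ with $t$ deterministic. Their union is therefore the union of an increasing sequence of them, and it obeys the same bound. Summing over $S$ with (3) bounds the failure probability by $\delta/3$. $\square$

**Corollary 3.4.** *On the event of Theorem 3.3, the following hold for every $S$, with $\sigma_i=\sigma_i(\mathcal E_S)$.*

(a) *If $m=\lceil 3\Delta_S/2\rceil$, then $\sum_{i>m}\sigma_i^2\le\frac32T_S$.*

(b) $R_S\le\frac32\big(T_S+\|\mathcal F_S\|_2^2\|\mathcal D\|_2^2\,\Delta_S\big)$.

(c) $\sigma_1^2\le e^{1+\Delta_S}\,T_S$.

*Proof.* We use $\log(1+x)\ge\frac23\min(x,1)$ for $x\ge0$. Each claim is trivial if the value of $\tau$ chosen for it below is zero.

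For (a), take $\tau=\sigma_m^2$. Then (5) gives
$$\tfrac23m+\tfrac23\sum_{i>m}\sigma_i^2/\tau\le T_S/\tau+\Delta_S,$$
and $\frac23m\ge\Delta_S$. For (b), take $\tau=\sigma_1^2\le\|\mathcal F_S\|_2^2\|\mathcal D\|_2^2$. For (c), take $\tau=\sigma_1^2e^{-1-\Delta_S}$. The first term on the left of (5) then exceeds $1+\Delta_S$, so $T_S\ge\tau$. $\square$

The sum in (a) is the mean square replay error after removing its components along the $m$ leading left singular vectors.

Part (b) shows the effect of long tubes. Suppose that every $\widehat A_f$ has full column rank. Take $\mathcal M=\mathcal A$ for the error in $\mathcal X$, or $\mathcal M=\mathcal I$ for the error in $\mathcal Z$. Then $\mathcal D$ is an orthogonal projector, $R_0=N_2N_3$, and

$$\frac{R_S}{R_0}\le\frac32\,\frac{T_S}{R_0}+3\|\mathcal F_S\|_2^2\,\frac{k(N_1+N_2)\log9+\log(1/\delta)}{KN_2N_3}. \tag{6}$$

The effective sample size is thus $KN_3$, although each frequency sees only $K$ right-hand sides.

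When the spectrum of $\mathcal D$ is not flat, its largest singular values can be removed from (b).

**Theorem 3.5.** *Assume (4). Let $r=\lfloor K/8\rfloor$ and $\lambda=\max_f\sigma_{r+1}^2(\widehat D_f)$. With probability at least $1-\delta-N_3e^{-K/32}$, every schedule satisfies*

$$R_S\le350\big(T_S+\lambda\|\mathcal F_S\|_2^2\,\Delta_S\big). \tag{7}$$

*In particular, for every $\mathcal M$ with $R_0>0$,*

$$\frac{R_S}{R_0}\le350\,\frac{T_S}{R_0}+5600\,\|\mathcal F_S\|_2^2\,\frac{H_S+\log(1/\delta)}{K^2}. \tag{8}$$

*If $K\ge8N_2$, then (7) reads $R_S\le350\,T_S$.*

*Proof.* By appending zero lateral slices to $\mathcal M$, we may assume $N_0>r$. Let the columns of $V_f$ be $r$ leading right singular vectors of $\widehat D_f$, chosen with $V_{-f}=\overline{V_f}$. Split $\mathcal D=\mathcal D'+\mathcal D''$, where $\widehat D'_f=\widehat D_fV_fV_f^*$. Then $\|\mathcal D''\|_2^2=\lambda$.

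Define $R',R'',T''$ as $R_S,T_S$ are defined, with $\mathcal D'$ or $\mathcal D''$ in place of $\mathcal D$. Orthogonality gives $R_S=R'+R''$. Put $u=\lambda\|\mathcal F_S\|_2^2$ and $b=u\Delta_S$.

We first bound $R''$. Condition on all the matrices $V_f^*G_f$. Choose $Y_f$ with $K-r$ orthonormal columns in the kernel of $V_f^*G_f$, and with $Y_{-f}=\overline{Y_f}$. Then $\widehat D_fG_fY_f=\widehat D_f''G_fY_f$.

The matrices $(I-V_fV_f^*)G_f$ are independent of the conditioning. Hence the $\widehat D_f''G_fY_f$ are distributed as the normalized Fourier slices of $\mathcal D''*\widetilde{\mathcal G}$, where $\widetilde{\mathcal G}$ is standard Gaussian with $K-r\ge7K/8$ lateral slices. The proofs of Theorem 3.3 and Corollary 3.4 apply to any fixed tensor in place of $\mathcal D$. Also, multiplication by $Y_f$ does not increase Frobenius norms. Therefore, outside an event of probability at most $\delta/3$, every $S$ satisfies

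$$R''\le\tfrac32\cdot\tfrac87\,(T_S+b). \tag{9}$$

Next fix $S$ with $u>0$. The squared singular values of $\mathcal F_S*\mathcal D''$ are at most $u$. By (2), and since $-\log(1-x)\le2x$ on $[0,\frac12]$,
$$\mathbb E\,e^{KT''/(4u)}\le e^{KR''/(2u)}.$$
Markov's inequality and (3) show that, outside another event of probability at most $\delta/3$, every $S$ satisfies

$$T''\le2R''+2b. \tag{10}$$

This inequality is trivial when $u=0$.

If $r=0$, then $R'=0$. Otherwise, Lemma 2.2 gives $\sigma_r^2(V_f^*G_f)\ge K/32$ for all $f$, outside an event of probability at most $N_3e^{-K/32}$. In that case
$$R'\le\frac{32}{K}\|\mathcal F_S*\mathcal D'*\mathcal G\|_F^2\le64\,(T_S+T'').$$
Together with (9) and (10), this gives
$$R_S\le64T_S+128b+129R''\le350(T_S+b).$$

Inequality (8) follows from $\lambda\le R_0/(r+1)\le8R_0/K$. If $K\ge8N_2$, then $\operatorname{rank}\widehat D_f\le N_2\le r$, so $\lambda=0$. $\square$

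## 4 Examples showing that the bounds are sharp

Section 3 applies to any rule for choosing a schedule. One might expect the threshold rule, which only compares norms, to overfit less than an arbitrary rule. We show that in the worst case the difference is at most logarithmic.

Let $\Lambda$ be a set of $\nu$ frequencies, closed under $f\mapsto-f$, with $0<\nu<N_3$. For every $N_3\ge2$, both $\nu=1$ and $\nu=N_3-1$ are possible.

**Theorem 4.1.** *Let $\eta\in(0,1]$ and $N_3\ge2$, and let $\nu$ be as above. Let $K,q,L\ge1$ and $p\ge K\nu$ be integers, and put $n=2304\,qpL$. For either of the two errors, there are tensors $\mathcal A$ and $\mathcal M$ with*
$$N_1,N_2\le12n,\qquad\|\mathcal D\|_2\le2,\qquad R_0\le3\nu n,$$
*and with $\kappa$ bounded in terms of $\eta$ alone, that have the following property. With probability at least $1-q(L+2)e^{-p/2}$, the schedule $S$ of the first $6n$ iterations of TGDBEK on (4) satisfies*

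$$W_S\le42n,\qquad T_S\le4^{-L}\,\frac{qp}{K},\qquad\sigma_{q\nu}(\mathcal E_S)\ge\frac1{20}. \tag{11}$$

The frequencies outside $\Lambda$ will act as a clock that presents the columns in a fixed order. One column at a time is placed exactly on the threshold, so that the data in $\Lambda$ decide whether it is selected. These decisions implement the following search.

**Lemma 4.2.** *Let $d\le p$ and $\rho_l=2^{-l}\sqrt p/5$. Consider $L$ stages $l=0,\dots,L-1$, each with $2304p$ trials. In stage $l$, put $s=\rho_l/(32p)$ and $c=\sqrt{1-s^2}$. Start from $\xi\sim N(0,I_d/100)$. In each trial, draw an independent $y\sim N(0,I_d)$, put $\zeta=c\xi-sy$, and replace $\xi$ by $c\zeta$ if $\|\zeta\|\le\|\xi\|$.*

*Then the sum of $s^2$ over all trials is at most $0.12$. With probability at least $1-(L+1)e^{-p/2}$, the final vector satisfies $\|\xi\|\le\rho_L$.*

*Proof.* The sum of $s^2$ is at most $2304p\cdot\frac43\cdot\frac p{25}\cdot(32p)^{-2}=0.12$. By (2), the initial norm exceeds $\rho_0$ with probability at most $2^{d/2}e^{-p}\le e^{-p/2}$. The norm never increases.

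Suppose that stage $l$ starts with $\|\xi\|\le\rho:=\rho_l$. Call a trial good if $\langle y,\xi\rangle\ge\|\xi\|/2$ and $\|y\|^2\le8p$. Given the past, a trial is good with probability at least $0.3-1/8>1/6$. In a good trial with $\|\xi\|\ge\rho/2$, using $c\ge3/4$,
$$\|\zeta\|^2\le\|\xi\|^2-\frac{cs\rho}{2}+8ps^2\le\|\xi\|^2-\frac{\rho^2}{256p}.$$
Thus $192p$ good trials bring the norm down to $\rho/2$ or less.

The number of good trials in the stage stochastically dominates a binomial variable with mean $384p$. By the Chernoff bound, it falls below $192p$ with probability at most $e^{-48p}$. A union bound over the stages finishes the proof. $\square$

*Proof of Theorem 4.1.* Put $\nu'=N_3-\nu$. The construction has a small parameter $\epsilon>0$, with $\nu\epsilon^2\le\nu'$, which is fixed at the end. Constants in $O(\cdot)$ may depend on all parameters except $\epsilon$.

**Step 1: two coupled matrix systems.** Divide the rows into *main* and *clock* rows. Given real matrices $P,C,M$ and a vector $\omega$, define

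$$\widehat A_f=\begin{pmatrix}\epsilon P\\0\end{pmatrix},\quad\widehat M_f=\begin{pmatrix}M\\0\end{pmatrix}\quad(f\in\Lambda),$$
$$\widehat A_f=\begin{pmatrix}0\\C\end{pmatrix},\quad\widehat M_f=\begin{pmatrix}0\\ [\,\omega\ 0\cdots0\,]\end{pmatrix}\quad(f\notin\Lambda).$$

Express the tubes in a real orthonormal basis adapted to $\Lambda$ and its complement. The iteration then splits into two matrix iterations with common blocks.

The main system has matrix $\epsilon P$ and right-hand side $MG$, where $G$ is standard Gaussian with $d=K\nu$ columns. The clock system has matrix $C$ and right-hand side $\omega g^\top$, where $g\in\mathbb R^{K\nu'}$ is standard Gaussian and independent of $G$. Write $Z$ and $Z_c$ for their auxiliary iterates, and $P_j,C_j$ for the columns of $P,C$. Up to a factor common to all columns, the score of column $j$ is

$$\frac{\nu'+\nu\epsilon^2}{\nu'\|C_j\|^2+\nu\epsilon^2\|P_j\|^2}\Big(\|C_j^\top Z_c\|^2+\epsilon^2\|P_j^\top Z\|^2\Big). \tag{12}$$

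**Step 2: the matrices.** Divide $[n]$ into $q$ consecutive groups, each indexing the $2304pL$ trials of Lemma 4.2. For $t\in[n]$, let $h(t)$ be its group and let $s_t,c_t$ be its parameters. The main rows have coordinate vectors $v_1,\dots,v_q$ and $e_t,e_t'$ for $t\in[n]$. The columns of $M$ are the vectors $v_h/10$ and $e_t+e_t'$. Put
$$u_t^\pm=c_te_t\pm s_tv_{h(t)},\qquad\gamma^2=\frac{\eta\nu'}{\nu'+(1-\eta)\nu\epsilon^2},\qquad\gamma>0.$$
Then $\gamma^2\le\eta$, and

$$\gamma^2\,\frac{\nu'+\nu\epsilon^2}{\nu'+\nu\epsilon^2\gamma^2}=\eta. \tag{13}$$

The columns are listed below.

| Time | Column | $P_j$ | $C_j$ |
|---|---|---|---|
| $t\le n$ | leader | $e_t'$ | $a_t$ |
| $t\le n$ | follower | $\gamma u_t^+$ | $b_t$ |
| $n<t\le3n$ | cleaner | each of $e_1,e_1',\dots,e_n,e_n'$ in turn | $a_t$ |
| $3n<t\le6n$ | idle | $0$ | $a_t$ |
| none | inert | each $\gamma u_t^-$ and each $v_h$ | its own coordinate vector |

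For $t>n$, the vector $a_t$ is the coordinate vector of a clock row of its own. For $t\le n$, take two new clock rows and put
$$a_t=(\cos\phi,\sin\phi),\qquad b_t=(\cos\phi,-\sin\phi),\qquad\cos2\phi=\gamma,\quad 0\le\phi\le\pi/4.$$
When $\eta=1$, we have $\phi=0$, and we omit the second row. Finally, let
$$\omega=\sum_{t\le6n}\omega_ta_t,\qquad\omega_t^2=(\eta/4)^t/N_3.$$

There are at most $3n$ main rows, $9n$ clock rows and $9n$ columns. The inert columns make $PP^\top$ diagonal, with entries in $[1,3]$. The matrix $CC^\top$ is also diagonal. Its entries lie in $[1-\sqrt\eta,2]$ if $\eta<1$, and in $[1,2]$ if $\eta=1$. This bounds $\kappa$ in terms of $\eta$. It also shows that $\mathcal M$ lies in the range of $\mathcal A$.

**Step 3: the column steps.** Put $\Theta_t=\omega_t^2\|g\|^2$. Let $\theta=\min(\eta/4,1-\eta)$ if $\eta<1$, and $\theta=1/4$ if $\eta=1$. We work on the event

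$$\epsilon^2\|MG\|_F^2<\theta\,\Theta_{6n}, \tag{14}$$

whose probability tends to $1$ as $\epsilon\to0$.

We claim that the $t$-th iteration selects only columns of time $t$, and that it leaves $Z_c=\sum_{t'>t}\omega_{t'}a_{t'}g^\top$. Assume this for the earlier iterations. The leader, cleaner or idle column of time $t$ has score at least $\Theta_t$. Since $\|Z\|_F\le\|MG\|_F$, (12) and (14) show that each column not of time $t$ has score less than
$$2\big(\tfrac\eta4\Theta_t+\tfrac\eta4\Theta_t\big)=\eta\Theta_t.$$
None of those columns is selected. This proves the claim for $t>n$.

For $t\le n$, rows $e_t$ and $e_t'$ of $Z$ are still untouched. Both equal the same fresh Gaussian vector $y^\top$. Let $\xi^\top$ be the current row $v_{h(t)}$. By (13), the leader and the follower have scores $\alpha$ and $\eta\beta$, where
$$\alpha=\Theta_t+\epsilon^2\|y\|^2,\qquad\beta=\Theta_t+\epsilon^2\|c_ty+s_t\xi\|^2.$$
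If $\eta<1$, then $\eta\beta\le\eta(2-\eta)\Theta_t\le\alpha$, so the leader is selected. If $\eta=1$, then $a_t=b_t$. In both cases the projection removes exactly the term $\omega_ta_tg^\top$ from $Z_c$, and the claim follows.

The follower is selected if and only if $\beta\ge\alpha$. Put $\zeta=c_t\xi-s_ty$. Since
$$\|c_ty+s_t\xi\|^2+\|\zeta\|^2=\|y\|^2+\|\xi\|^2,$$
this condition is equivalent to $\|\zeta\|\le\|\xi\|$. Projecting out $u_t^+$ replaces $\xi$ by $c_t\zeta$, while the leader affects only row $e_t'$. Thus each row $v_h$ performs the search of Lemma 4.2, whose law does not depend on $\epsilon$.

The cleaners then set all other main rows to zero, and the idle columns leave $Z$ unchanged. Outside a further event of probability at most $q(L+1)e^{-p/2}$, we obtain

$$Z_c^{(6n)}=0,\qquad\|Z^{(t)}\|_F^2\le4^{-L}qp/25\quad(3n\le t\le6n). \tag{15}$$

**Step 4: the row steps.** The rows of $P$ are orthogonal, and so are those of $C$. A row step therefore makes the selected rows of $\mathcal B-\mathcal A*\mathcal X$ equal to those of the current $\mathcal Z$, and it leaves the other rows unchanged. Consequently,

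$$(\mathcal B-\mathcal A*\mathcal X^{(t)})_{i,:,:}=\mathcal Z^{(t_i)}_{i,:,:}, \tag{16}$$

where $t_i\le t$ is the last iteration that selected row $i$, or $t_i=0$ if there is none. The same identity holds for the replay on $\mathcal M$.

Each column step changes a previously untouched clock row, so the maximal row score is positive. A row can therefore be selected only if its part of $\mathcal Z$ has changed since its last selection, or since the start. Each column step uses at most two columns and changes at most five rows. Hence $W_S\le7\cdot6n=42n$.

During the last $3n$ iterations, $Z$ is constant, so the main rows of the residual $\mathcal R$ can only stay fixed or be set to zero. There are two cases.

- A main row attains the maximal score in each of these iterations. Since there are at most $3n$ main rows, all their residuals vanish at the end.
- A clock row attains the maximal score at some point. Clock scores are $O(\|g\|^2)$, while main rows of $\mathcal A$ have norm $O(\epsilon)$. All main residuals are then $O(\epsilon\|g\|)$, and they remain so.

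In both cases, the main part of $\mathcal B-\mathcal A*\mathcal X^{(6n)}$ is $Z^{(6n)}+O(\epsilon\|g\|)$. By (16), its clock part is $O(\|g\|)$. The iterate $\mathcal X^{(6n)}$ lies in the range of $\mathcal A^\top$, and $\|P^\dagger\|_2\le1$. Therefore

$$\epsilon\,\|\mathcal X_*-\mathcal X^{(6n)}\|_F\le2^{-L}\sqrt{qp}/5+O(\epsilon\|g\|). \tag{17}$$

**Step 5: the replay.** Replay the column steps on the column $v_h/10$ of $M$. When a follower of group $h$ is applied, the entry $e_t$ is still zero, so the entry $v_h$ is multiplied by $c_t^2$. No other step changes this entry. The entries $v_{h'}$ with $h'\ne h$ stay zero. At every time, the entry $v_h$ is thus at least
$$\frac1{10}\prod_{t:\,h(t)=h}(1-s_t^2)\ge0.088.$$

Hence the replayed $Z$ contains a diagonal $q\times q$ submatrix with entries at least $0.088$. By (16), so does the main part of the replayed residual. The matrix $P^\dagger$ is injective, with singular values at least $1/\sqrt3$, and $0.088/\sqrt3>1/20$. These statements hold at each of the $\nu$ frequencies in $\Lambda$.

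For the error in $\mathcal Z$, keep $\mathcal M$ as defined. Then (11) follows from (15) and the preceding paragraph.

For the error in $\mathcal X$, replace $\mathcal M$ by $\epsilon\mathcal M$, which does not change the schedule. Then (17) gives the bound on $T_S$, on an event whose probability tends to $1$ as $\epsilon\to0$. The preceding paragraph gives the singular value bound.

In both cases, for small $\epsilon$, the bounds on $\mathcal D$ and $R_0$ follow from $\|M\|_2^2=2$, $\|M\|_F^2=2n+q/100$ and $\nu'\|\omega\|^2\le1/3$. Finally, choose $\epsilon$ so small that the events depending on it fail with total probability at most $qe^{-p/2}$. $\square$

The null space of $\mathcal A^\top$ is nontrivial in this construction. Appending lateral slices from it to $\mathcal M$ makes the system inconsistent, and changes neither the schedule nor the errors.

In the following examples we take $p=K\nu$ and assume $K\nu\ge2\log(2q(L+2))$. Then (11) holds with probability at least $1/2$, and it gives $T_S\le4^{-L}q\nu$ and $q\nu L\ge10^{-5}W_S/K$.

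**Example 4.3 (The log-determinant inequality).** Let $L\ge20$ and $\tau=4^{-L}$. By (11),
$$\sum_i\log\Big(1+\frac{\sigma_i^2(\mathcal E_S)}{\tau}\Big)-\frac{T_S}{\tau}\ \ge\ q\nu\,(L\log4-\log400-1)\ \ge\ q\nu L\ \ge\ 10^{-5}\,\frac{W_S}{K}.$$
For fixed $\delta$, Theorem 3.3 bounds the same quantity by $O(W_S\log N/K)$. So (5) is sharp for TGDBEK up to a factor $O(\log N)$.

Likewise, after removing at most $q\nu/2$ directions, the mean square replay error is still at least $4^LT_S/800$. The count in Corollary 3.4(a) is therefore also sharp up to $O(\log N)$, even if $3/2$ is replaced by any other constant.

**Example 4.4 (Long tubes).** Take $\nu=N_3-1$. Then
$$\frac{R_S}{R_0}\ge\frac{1}{3\cdot10^6\,KN_3L},\qquad T_S\le400\cdot4^{-L}R_S.$$
The relative replay error is at least of order $1/(KN_3L)$, while the observed error is smaller by a factor exponential in $L$. This is the dependence on $KN_3$ seen in (6).

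**Example 4.5 (Guarantees in all directions).** Take $\nu=q=1$ and $K\ge2\log(2L+4)$. Then $N_2\le3\cdot10^4KL$ and $R_S\ge4^LT_S/400$. Further inert columns, each with its own clock row, raise $N_2$ to any larger value without changing the run. Hence $R_S/T_S$ can be exponential in $N_2/K$, for every $N_3\ge2$. The condition $K\ge8N_2$ in Theorem 3.5 is thus optimal up to a constant factor.

## 5 Conclusion

Blocks chosen by TGDBEK from $K$ Gaussian right-hand sides work for new ones outside $O(1+W\log N/K)$ directions, with high probability. For every threshold and every $N_3\ge2$, this count is attained up to a logarithmic factor in the parameter range of Section 4. Long tubes make the exceptional directions a small fraction of all directions, but in the worst case they do not remove them.

The examples need $N_3\ge2$ and widely separated scales across frequencies. We have not settled the lower bound for matrices or for well-conditioned $\operatorname{bcirc}(\mathcal A)$. We also leave open the logarithmic gap and whether the power $K^2$ in (8) is optimal.
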